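# How much history does dynamic mean-variance portfolio selection need? Exact limits for model-free policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor observes an unknown market for $N$ periods and then trades for $T$ periods. We determine how much of the dynamic mean-variance frontier any method can recover. Efficiency is measured by comparing $1+\mathrm{SR}^2$, where $\mathrm{SR}$ is the terminal Sharpe ratio, with its value for an investor who knows the market law. For path-dependent markets with $q$ weak signals and otherwise unknown dynamics, the minimax efficiency is asymptotically $(1-T/N)_+^q$. It is attained by a Markowitz rule whose sample size counts down as trading proceeds. The same formula holds for the dual quadratic-hedging problem, where plug-in policies achieve at most $(1-2T/N)_+^{q/2}$. The threshold $N=T$ comes from an exact, distribution-free identity for a policy that resamples the history without replacement. For one asset with known second moment, this policy is exactly minimax, with hedging efficiency $1-T/(N+1)$. The threshold persists for nonparametric Markov markets near an efficient market. Below it, the optimal growth of the Sharpe ratio is given by the minimal entropy martingale measure.

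**Subject Classification:** finance: portfolio; dynamic programming: optimal control; statistics: estimation.

## 1. Introduction

When the law of returns is known, the precommitted mean-variance problem is well understood (Li and Ng 2000, Zhou and Li 2000). With independent returns and one-period squared Sharpe ratio $s$, the optimal terminal Sharpe ratio satisfies $1+\mathrm{SR}_*^2=(1+s)^T$. In practice the law must be learned from one finite history. For logarithmic utility this costs little, since the universal portfolio of Cover (1991) attains the optimal growth rate with no history at all.

Aghapour, Bayraktar and Yuan (2025) pose the model-free problem for the mean-variance criterion. They fit an adaptive diffusion model $\mathbb Q$ to limited data from $\mathbb P$, optimize under $\mathbb Q$, and bound the loss of a regular policy by the adapted Wasserstein distance $\mathcal{AW}_2(\mathbb P,\mathbb Q)$. Their bounds take the score error as an input, so the length of the history does not appear. This leaves three questions:

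- How much history does a given horizon require?
- Is fitting a model and optimizing under it the best use of that history?
- What is possible when the history is too short?

We answer these questions for the unconstrained problem.

### 1.1 Main results and contributions

The *Sharpe efficiency* of a policy is $(1+\mathrm{SR}^2)/(1+\mathrm{SR}_*^2)$. Its *hedging efficiency* is the optimal quadratic-hedging loss divided by its own loss.

**Theorem** (Theorem 3.2 and Proposition 3.3). *Suppose the one-period Markowitz portfolio is an unknown combination of $q$ observed signals, of size $O(T^{-1/2})$, and $N/T\to\alpha$. Both minimax efficiencies converge to $(1-1/\alpha)_+^q$. Plug-in policies have minimax hedging efficiency at most $(1-2/\alpha)_+^{q/2}$. If $\alpha\le1$, a fixed fraction of $(1+\mathrm{SR}_*^2)^\beta$ can be guaranteed if and only if $\beta<(1+\alpha)/2$.*

**Theorem** (Theorem 3.1). *If the conditional second moments of the signal returns are constant and known, resampling the history without replacement has an explicit hedging efficiency for all $N\ge T$. For one asset it equals $1-T/(N+1)$ under every law, and no policy guarantees more.*

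**Theorem** (Theorem 4.1). *Consider all continuous Markov kernels in a fixed small neighbourhood of an efficient market, and let $\alpha\ne1$. Among consistent policies, the optimal growth rate of $\log(1+\mathrm{SR}^2)$ is $\min\{D,(1+\alpha)H\}$. Here $D$ is the oracle's rate and $H$ is the minimal martingale entropy rate. The minimum is $D$ for $\alpha>1$ and $(1+\alpha)H$ for $\alpha<1$.*

These results have three consequences.

1. The history must be as long as the horizon. The limits hold for all randomized policies, so synthetic data cannot remove them.
2. Plug-in policies need a history twice as long as the horizon. An explicit rule avoids this factor.
3. Mean-variance has no analogue of Cover's theorem. With no history and weak signals, one gets essentially the square root of the oracle's performance.

### 1.2 Related work

**Estimation risk.** Kan and Zhou (2007) compute the cost of estimation in the one-period Gaussian problem. Chiu, Pun and Wong (2017) study the degeneration of plug-in continuous-time policies in high dimension. These works analyze particular rules or families of rules, whereas our bounds cover every policy.

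**Learning in dynamic portfolio selection.** Huang, Jia and Zhou (2024) and Chen, Yu and Zhao (2026) prove Sharpe-ratio convergence rates for reinforcement learning as the number of training episodes grows. De Franco, Nicolle and Pham (2019) solve the Bayesian Markowitz problem. Their Gaussian policy is the closest precursor of our Algorithm 1. In our notation and with a flat prior, it has the same form with denominator $N+2T-t$ in place of $N-t$. Ordentlich and Cover (1998) find an exact minimax ratio for wealth against the best rebalanced portfolio. We know of no earlier exact minimax result for the dynamic mean-variance problem.

**Statistical tools.** Halmos (1946) showed that unbiased estimation of a functional of degree $T$ needs $T$ observations. Our variance calculation uses the decomposition of Hoeffding (1948). Merhav (2011) studies exponential moments of estimation errors, which govern plug-in policies. The passage to a Gaussian limit follows Le Cam's method (van der Vaart 1998). Portfolios that are linear in signals were used by Brandt and Santa-Clara (2006).

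### 1.3 Organization of the paper

Section 2 formulates the problem and introduces the policies. Section 3 states the minimax theorems, and Section 4 treats nonparametric markets. Section 5 gives numerical values and Section 6 concludes. The longer proofs are in the appendices.

### 1.4 Frequently used notation

We write $n=N+T$, $(N)_k=N(N-1)\cdots(N-k+1)$ and $|x|_C^2=x^\top Cx$. The density of $\mathcal N(0,vI)$ is $\gamma_v$. When $\alpha=0$, both $(1-1/\alpha)_+$ and $(1-2/\alpha)_+$ mean $0$. Constants $c$ may change from line to line.

## 2. Dynamic portfolio selection from a finite history

### 2.1 Background on the mean-variance problem

The filtration $(\mathcal F_t)_{t=0}^n$ records square-integrable excess returns $R_t\in\mathbb R^d$ and any covariates. We allow $\mathcal F_0$ to contain an independent random seed, which covers any use of simulation. A *policy* is a predictable process $\vartheta$. Its gain and its shortfall from the target $1$ are
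$$G=\sum_{t=N+1}^n\vartheta_t\cdot R_t,\qquad Y=1-G.$$
Other targets follow by scaling. Expectations include the randomness of the history.

Set $\mathrm{SR}=(\mathbb EG)_+/\sqrt{\operatorname{Var}G}$, with $\mathrm{SR}=0$ if $G=0$ or $G\notin L^2$. Then
$$(1+\mathrm{SR}^2)^{-1}=\min_{c\ge0}\mathbb E(1-cG)^2 .$$
Hence the quadratic-hedging value $V(\mathbb P)=\inf_\vartheta\mathbb EY^2$ equals $(1+\mathrm{SR}_*^2)^{-1}$. The two efficiencies satisfy
$$\mathcal E^{\rm H}:=\frac{V(\mathbb P)}{\mathbb EY^2}\ \le\ \mathcal E^{\rm S}:=V(\mathbb P)(1+\mathrm{SR}^2)\ \le\ 1 .$$

The investor has predictable *signals* $\Psi_t\in\mathbb R^{d\times q}$, for instance features from a fixed recurrent encoder. The signal returns $F_t=\Psi_t^\top R_t$ are assumed square-integrable, and $C_t=\mathbb E[F_tF_t^\top\mid\mathcal F_{t-1}]$.

**Assumption 1.** For some unknown $\theta\in\mathbb R^q$ and all $t$, $\mathbb E[(1-\theta\cdot F_t)R_t\mid\mathcal F_{t-1}]=0$.

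This says that $\Psi_t\theta$ is the one-period optimal portfolio. It implies $\mathbb E[F_t\mid\mathcal F_{t-1}]=C_t\theta$. For $\mathcal F_{t-1}$-measurable $y$ and $a$, it also gives
$$\mathbb E[(y-a\cdot R_t)^2\mid\mathcal F_{t-1}]=y^2(1-|\theta|_{C_t}^2)+\mathbb E[((a-y\Psi_t\theta)\cdot R_t)^2\mid\mathcal F_{t-1}].\tag{2.1}$$

Call the market *homoskedastic* if Assumption 1 holds, $C_t\equiv C$ is deterministic and positive definite, and $|\theta|_C<1$. This includes every nondegenerate i.i.d. law, with $\Psi_t=I$. Put $1+s=(1-|\theta|_C^2)^{-1}$. Backward induction in (2.1) shows that $V=(1+s)^{-T}$, attained by
$$Y_*=\prod_{t=1}^T(1-\theta\cdot F_{N+t}).\tag{2.2}$$

### 2.2 Limitations of fitting and then optimizing

A *plug-in policy* replaces $\theta$ in (2.2) by an $\mathcal F_N$-measurable $\hat\theta$. This is the result of optimizing exactly under any fitted homoskedastic generator, however it was trained. In a homoskedastic market, (2.1) gives
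$$1/\mathcal E^{\rm H}=\mathbb E\big(1+(1+s)|\hat\theta-\theta|_C^2\big)^T .$$
The same error is paid $T$ times. The loss therefore behaves like an exponential moment of the squared error, and this is what fails at $N=2T$.

### 2.3 Resampling without replacement

The oracle's shortfall (2.2) is a polynomial of degree $T$ in $\theta$. Each historical observation gives an unbiased estimate $C^{-1}F_j$ of $\theta$. So we can estimate the whole payoff without bias by using a different observation on each trading date. For $N\ge T$ and a symmetric matrix $W$, let
$$Y^W=\frac1{(N)_T}\sum_\iota\prod_{t=1}^T\big(1-F_{\iota(t)}^\top WF_{N+t}\big),\tag{2.3}$$
where $\iota$ runs over the injections $\{1,\dots,T\}\to\{1,\dots,N\}$. Each product is the shortfall of a policy, so the average is too. Averaging over all maps $\iota$ instead would give the sample-mean plug-in policy.

### 2.4 The countdown algorithm

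Suppose $F_t=\pm1$ and $W=1$. A product in (2.3) is nonzero only if every drawn observation is the negative of the corresponding new return. After $t$ such draws, the unused observations have mean $(F_1+\dots+F_{N+t})/(N-t)$. This suggests the following general rule.

**Algorithm 1 (Countdown policy).** *Inputs:* $N>T$ and a safety level $\lambda$.

1. Set $\hat C=N^{-1}\sum_{j\le N}F_jF_j^\top$ and $Y_0=1$. If $\hat C$ has an eigenvalue below $1/\lambda$, do not trade.
2. For $t=0,\dots,T-1$, set $S_t=\sum_{j\le N+t}F_j$. If $|S_t|\ge\lambda\sqrt T$, stop permanently. Otherwise set
$$\hat\theta_t=\frac{\hat C^{-1}S_t}{N-t},\qquad\vartheta_{N+t+1}=Y_t\Psi_{N+t+1}\hat\theta_t,\qquad Y_{t+1}=Y_t(1-\hat\theta_t\cdot F_{N+t+1}).$$

The sum $S_t$ has $N+t$ terms but is divided by $N-t$.

## 3. Main results

**Theorem 3.1.** *In (1) and (2), let the market be homoskedastic and $N\ge T$.*

1. *For $W=C^{-1}$, the policy (2.3) satisfies*
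$$\frac1{\mathcal E^{\rm H}}=\sum_{k=0}^T\frac{(T)_k}{(N)_k}\,b_k,\qquad\text{where}\quad\sum_{k\ge0}b_kz^k=\frac1{(1-z)(1-(1+s)z)^{q-1}}.$$
*For $q=1$ this gives $\mathcal E^{\rm H}=1-T/(N+1)$.*

2. *If $\|C^{1/2}WC^{1/2}-I\|\le\eta$ and $\rho:=(1+s)(1+\eta)^2T/N<1$, then*
$$\mathcal E^{\rm H}\ge(1-\rho)^q\exp\big(-sT\eta^2/(1-\rho)\big).$$

3. *Let $d=q=1$ and $\Psi_t=1$, with no covariates. Over all homoskedastic markets with $C=1$, and for all $N\ge0$ and $T\ge1$,*
$$\sup_\vartheta\inf_{\mathbb P}\mathcal E^{\rm H}=\Big(1-\frac T{N+1}\Big)_+ .$$
*Moreover, $\sup_\vartheta\inf_{\mathbb P}\mathcal E^{\rm S}>0$ if and only if $N\ge T$.*

*Proof.* See Appendix B. ∎

We now allow random and unknown second moments. Consider a sequence of problems with $T\to\infty$ and $N/T\to\alpha\in[0,\infty)$.

**Assumption 2.** The signal returns satisfy $|F_t|\le b$ for a constant $b$. For each $T$, $\mathbb M$ is a law under which the returns are martingale differences. For some positive definite $C$ and every $u\in[0,1]$,
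$$\frac1n\sum_{t\le un}F_tF_t^\top\to uC\quad\text{in }\mathbb M\text{-probability}.$$

For $|\theta|\le1/(2b)$, define
$$\frac{d\mathbb P_\theta}{d\mathbb M}=\prod_{t=1}^n\frac{(1-\theta\cdot F_t)^{-1}}{\mathbb E_{\mathbb M}[(1-\theta\cdot F_t)^{-1}\mid\mathcal F_{t-1}]}.\tag{3.1}$$
Every market satisfying Assumption 1 with such a $\theta$ has this form (Appendix A). The law $\mathbb M$ carries the volatility, the skewness and all other features.

We take $\theta=h/\sqrt T$, the scale on which the oracle's Sharpe ratio is of order one. For a criterion $\mathcal E$, put
$$\overline{\mathcal M}[\mathcal E]=\lim_{K\to\infty}\limsup_{T\to\infty}\ \sup_\vartheta\inf_{|h|\le K}\mathcal E(\mathbb P_{h/\sqrt T},\vartheta).$$
Define $\underline{\mathcal M}[\mathcal E]$ in the same way with $\liminf$.

**Theorem 3.2.** *Under Assumption 2, the following hold.*

1. *$V(\mathbb P_{h/\sqrt T})\to\exp(-|h|_C^2)$, locally uniformly in $h$.*

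2. *For both $\mathcal E=\mathcal E^{\rm H}$ and $\mathcal E=\mathcal E^{\rm S}$,*
$$\overline{\mathcal M}[\mathcal E]=\underline{\mathcal M}[\mathcal E]=(1-1/\alpha)_+^q .$$
*If $\alpha>1$, then for every $K$, Algorithm 1 satisfies*
$$\lim_{\lambda\to\infty}\limsup_{T\to\infty}\sup_{|h|\le K}\big|\mathcal E^{\rm H}-(1-1/\alpha)^q\big|=0 .$$

3. *Let $\alpha\le1$, $\beta\in(0,1]$ and $\mathcal E_\beta=(1+\mathrm{SR}^2)/(1+\mathrm{SR}_*^2)^\beta$. If $2\beta\ge1+\alpha$, then $\overline{\mathcal M}[\mathcal E_\beta]=0$. If $2\beta<1+\alpha$, then*
$$\underline{\mathcal M}[\mathcal E_\beta]\ge\Big(\frac{1+\alpha-2\beta}{1+\alpha-\beta}\Big)^q .$$

**Proposition 3.3.** *Under Assumption 2, restrict the supremum to plug-in policies with $|\hat\theta|\le1/(2b)$. Then $\overline{\mathcal M}[\mathcal E^{\rm H}]\le(1-2/\alpha)_+^{q/2}$.*

*Proofs.* See Appendix D. ∎

**Remark 1.**

1. (Unknown dynamics) The upper bounds allow the policy to know $\mathbb M$. Algorithm 1 uses neither $\mathbb M$ nor $C$. So at this scale even a perfect generator for $\mathbb M$ does not improve the minimax efficiency.
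2. (Short histories) The policy in part (3) waits, and runs Algorithm 1 over the last $\lfloor\beta T\rfloor$ periods.
3. (Continuous time) The Gaussian problem of Appendix C is the Black–Scholes problem with unknown drift, with time rescaled by $T$. There the formula $(1-T/N)_+^q$ holds without a limit.

## 4. Nonparametric markets

We now drop the signals and keep the market fixed as $T\to\infty$. Observations lie in a compact metric space $\mathcal X$ with a probability measure $\mu$ of full support. Returns are a continuous function $R$ of the current observation, and $\int RR^\top d\mu$ is positive definite.

Fix $k\ge1$ and an initial window $z_0\in\mathcal X^k$. A *Markov market* is a continuous, strictly positive transition density $p(z,x)$, where $z$ holds the last $k$ observations. It is *efficient* if $\int R(x)p(z,x)\mu(dx)=0$ for all $z$. Writing $\mathbb P_p^n$ for the law of $n$ observations, set
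$$D(p)=\lim_{T\to\infty}\frac1T\log(1+\mathrm{SR}_*^2),\qquad H(p)=\lim_{n\to\infty}\frac1n\inf_{\mathbb M}\mathrm{KL}(\mathbb M\,|\,\mathbb P^n_p).$$
The infimum is over all laws under which returns are martingale differences. A sequence of policies is *consistent* on a class if $\liminf_T\mathrm{SR}>0$ in each inefficient market of the class.

**Theorem 4.1.** *Let $p_0$ be efficient, let $N=\lfloor\alpha T\rfloor$ with $\alpha\ge0$ and $\alpha\ne1$, and let $\varepsilon>0$. Then $p_0$ has a neighbourhood $\mathcal U$ in the uniform norm with the following properties.*

1. *On $\mathcal U$, the limits $D$ and $H$ exist, are positive exactly at inefficient markets, and satisfy $|D-2H|\le\varepsilon H$. The function $r=\min\{D,(1+\alpha)H\}$ equals $D$ if $\alpha>1$ and $(1+\alpha)H$ if $\alpha<1$.*
2. *A single sequence of policies has $T^{-1}\log(1+\mathrm{SR}^2)\to r(p)$ for every $p\in\mathcal U$.*
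3. *Every sequence that is consistent on $\mathcal U$ has $\limsup_TT^{-1}\log(1+\mathrm{SR}^2)\le r(p)$ for every $p\in\mathcal U$.*

*Proof.* See Appendix E. ∎

The bound in (3) holds at each market separately. The threshold $\alpha=1$ does not depend on the number of assets, the memory or the smoothness of the kernel.

## 5. Applications

By Theorem 3.2, guaranteeing efficiency $\kappa$ asymptotically requires
$$N=\frac T{1-\kappa^{1/q}},$$
which is about $qT/\log(1/\kappa)$ for large $q$. Table 1 evaluates the limiting formulas at $N=860$ months, the training length used by Aghapour, Bayraktar and Yuan (2025). Their portfolios are long-only, so the table does not assess their experiments.

| $T$ | Minimax, $q=1$ | Plug-in bound, $q=1$ | Minimax, $q=10$ | Plug-in bound, $q=10$ |
|---|---|---|---|---|
| 12 | 0.986 | 0.986 | 0.869 | 0.868 |
| 180 | 0.791 | 0.762 | 0.096 | 0.066 |
| 430 | 0.500 | 0 | 0.001 | 0 |

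*Table 1. Limiting hedging efficiencies for $N=860$.*

At short horizons the two formulas nearly agree. They separate when the horizon is a substantial fraction of the history.

## 6. Concluding remarks

The threshold $N=T$ appears in finite samples, in the weak-signal limit, and in the growth rates of nonparametric markets. Our results concern unconstrained positions, judged by the Sharpe ratio or by a prescribed target. They do not cover portfolio constraints or the choice of target for a fixed risk aversion. Theorem 3.2 is a worst case over signal strength, and shrinkage can help when a small bound on $|h|$ is known. The case $\alpha=1$ of Theorem 4.1 and the exact finite-sample minimax value for $q\ge2$ remain open.

## Appendix A. Discussion of assumptions

Under (3.1), $\mathbb E_\theta[(1-\theta\cdot F_t)R_t\mid\mathcal F_{t-1}]$ is a multiple of $\mathbb E_{\mathbb M}[R_t\mid\mathcal F_{t-1}]=0$. So Assumption 1 holds.

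Conversely, let $\mathbb P$ satisfy Assumption 1 with $|\theta|\le1/(2b)$, and define
$$\frac{d\mathbb M}{d\mathbb P}=\prod_{t=1}^n\frac{1-\theta\cdot F_t}{\mathbb E[1-\theta\cdot F_t\mid\mathcal F_{t-1}]}.$$
This is the minimal martingale measure of $\mathbb P$. Inverting each factor gives (3.1).

Assumption 1 holds for every finite-state Markov market if the signals are the assets multiplied by the state indicators. For bounded signal returns, Assumption 2 holds whenever $(F_t)$ is stationary and ergodic under a martingale law, with nonsingular covariance. No mixing rate is needed.

## Appendix B. Proof of Theorem 3.1

**(1)** A linear change of signals reduces to $C=I$. Put $f_t=F_{N+t}$, $e_t=1-\theta\cdot f_t$ and $\xi_j=WF_j-\theta$. The factors in (2.3) are $e_t-\xi_{\iota(t)}\cdot f_t$. Expanding,
$$Y^W=\sum_{J\subset\{1,\dots,T\}}(-1)^{|J|}\Big\langle U_{|J|},\bigotimes_{t\in J}f_t\Big\rangle\prod_{t\notin J}e_t,\qquad U_k=\frac1{(N)_k}\sum_{j_1,\dots,j_k\text{ distinct}}\xi_{j_1}\otimes\dots\otimes\xi_{j_k}.$$
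The conditional means of $e_t^2$, $e_tf_t$ and $f_tf_t^\top$ are $(1+s)^{-1}$, $0$ and $I$. Conditioning backward over the trading dates removes all cross terms, so
$$\frac1{\mathcal E^{\rm H}}=\sum_{k=0}^T\binom Tk(1+s)^k\,\mathbb E|U_k|^2.\tag{B.1}$$

Write $\xi_j=\delta+\zeta_j$ with $\delta=(W-I)\theta$. The $\zeta_j$ are martingale differences with constant conditional covariance $\Sigma=W(I-\theta\theta^\top)W$. Let $\Pi_k$ be the orthogonal projection onto symmetric tensors, and set
$$U_k^0=\binom Nk^{-1}\sum_{j_1<\dots<j_k}\Pi_k(\zeta_{j_1}\otimes\dots\otimes\zeta_{j_k}).$$
Conditioning successively from the largest index shows that terms with different index sets are uncorrelated. Hence the $U_k^0$ are mutually uncorrelated, and
$$\mathbb E\,U_k^0(U_k^0)^\top=\frac{k!}{(N)_k}\Pi_k\Sigma^{\otimes k}.\tag{B.2}$$

For $W=I$ we have $U_k=U_k^0$. The trace of $\Pi_k\Sigma^{\otimes k}$ is the complete homogeneous symmetric polynomial of degree $k$ in the eigenvalues of $\Sigma$. The eigenvalues of $(1+s)\Sigma$ are $1,1+s,\dots,1+s$, so (B.1) gives the formula. For $q=1$ it reads
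$$\sum_{k=0}^T\frac{\binom Tk}{\binom Nk}=\binom NT^{-1}\sum_{k=0}^T\binom{N-k}{N-T}=\frac{N+1}{N+1-T}.$$

**(2)** In general, $U_k=\sum_j\binom kj\Pi_k(\delta^{\otimes(k-j)}\otimes U_j^0)$. Let $Z$ be a circularly symmetric complex Gaussian vector with $\mathbb EZZ^*=\Sigma/N$. Then $(\delta+Z)^{\otimes k}$ has the same expansion with $Z^{\otimes j}$ in place of $U_j^0$.

By Wick's formula, the $Z^{\otimes j}$ are mutually orthogonal with second moments $j!N^{-j}\Pi_j\Sigma^{\otimes j}$. Also $N^j/(N)_j\le T^k/(T)_k$ for $j\le k\le T\le N$. Comparing term by term with (B.2) gives $(T)_k\mathbb E|U_k|^2\le T^k\mathbb E|\delta+Z|^{2k}$. Since $\|\Sigma\|\le(1+\eta)^2$, (B.1) yields
$$\frac1{\mathcal E^{\rm H}}\le\mathbb Ee^{(1+s)T|\delta+Z|^2}\le(1-\rho)^{-q}\exp\frac{(1+s)T|\delta|^2}{1-\rho}.$$
Finally, $(1+s)|\delta|^2\le s\eta^2$.

**(3)** Consider i.i.d. returns equal to $1$ with probability $p$ and $-1$ otherwise. Then $V(p)=(4p(1-p))^T$. Averaging over the seed improves both efficiencies, so take $Y$ to be a function of $x\in\{\pm1\}^n$. Gains have conditional mean zero when $p=1/2$. Thus, for each history, the sum of $Y$ over all futures is $2^T$.

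Let $j(x)$ count the positive returns. Then
$$\int_0^1\frac{\mathbb E_pY^2}{V(p)}\,dp=4^{-T}\sum_xY(x)^2w(j(x)),\qquad w(j)=\int_0^1p^{j-T}(1-p)^{N-j}dp .$$
For $T\le j\le N$ we have $1/w(j)=(N-T+1)\binom{N-T}{j-T}$, and otherwise $w(j)=\infty$. If $N<T$, the integral is therefore infinite.

If $N\ge T$, fix a history with $i$ positive returns. By Vandermonde's identity, the sum of $1/w$ over its futures is $(N-T+1)\binom Ni$. By Cauchy–Schwarz, this history contributes at least $[(N-T+1)\binom Ni]^{-1}$ to the integral. Summing over histories gives $(N+1)/(N+1-T)$, which matches (1).

It remains to exclude $\inf_p\mathcal E^{\rm S}>0$ when $N<T$. In that case, as $p\to1$, we would have $\mathbb E_pG>0$ and $\operatorname{Var}_pG=O((1-p)^T)$. Let $x_+=(1,\dots,1)$, so that $G(x_+)\ge0$. Since
$$\operatorname{Var}_pG\ge\mathbb P_p(x)\mathbb P_p(x_+)(G(x)-G(x_+))^2,$$
we get $G(x)=G(x_+)\ge0$ whenever $x$ has fewer than $T$ negative entries. Symmetrically, $G(x)\ge0$ whenever $x$ has fewer than $T$ positive entries. As $n<2T$, this covers every $x$. Since $\mathbb E_{1/2}G=0$, it follows that $G=0$, a contradiction. ∎

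## Appendix C. The Gaussian problem

Under $\mathsf E_h$, let $A\sim\mathcal N(\alpha h,\alpha I)$ and $B\sim\mathcal N(h,I)$ be independent in $\mathbb R^q$. The likelihood ratio against $h=0$ is
$$\ell_h=\exp\big(h\cdot(A+B)-\tfrac{1+\alpha}2|h|^2\big).$$
Call $y=y(A,B)$ *feasible* if $\mathsf E_0[y\mid A]=1$, and set $\mathcal R(y,h)=e^{|h|^2}\mathsf E_hy^2$. For $\alpha>0$ and $k\in\mathbb R^q$, define
$$(\tau_ky)(A,B)=y(A+\alpha k,B-k)\,e^{k\cdot B-|k|^2/2}.$$
Completing the square shows that $\tau_k$ preserves feasibility and that
$$\mathcal R(\tau_ky,h)=\mathcal R(y,h+k).\tag{C.1}$$

**Lemma C.1.** *Let $\alpha>1$. Every feasible $y$ has $\sup_h\mathcal R(y,h)\ge(1-1/\alpha)^{-q}$. The function $y^*=\gamma_{\alpha-1}(A+B)/\gamma_\alpha(A)$ is feasible and has this risk at every $h$. Moreover, $\mathsf E_0(y^*)^p<\infty$ for some $p>2$.*

*Proof.* Average over $h\sim\mathcal N(0,\varepsilon^{-1}I)$ and put $v=\alpha-1+\varepsilon$. The average risk is $\mathsf E_0[y^2w]$, where $w=(\varepsilon/v)^{q/2}e^{|A+B|^2/(2v)}$. Conditional Cauchy–Schwarz gives
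$$\mathsf E_0[y^2w]\ge\mathsf E_0\frac1{\mathsf E_0[1/w\mid A]}=\Big(\frac{\varepsilon(v+1)}{v^2}\Big)^{q/2}\mathsf E_0e^{|A|^2/(2v+2)}=\Big(\frac{v+1}v\Big)^q .$$
Letting $\varepsilon\downarrow0$ proves the lower bound.

The function $y^*$ is feasible because $\gamma_{\alpha-1}*\gamma_1=\gamma_\alpha$. Substitution gives $\tau_ky^*=y^*$, so its risk is constant by (C.1). At $h=0$ it equals
$$(4\pi(\alpha-1))^{-q/2}\int\frac{\gamma_{(\alpha+1)/2}(a)}{\gamma_\alpha(a)}\,da=\Big(\frac\alpha{\alpha-1}\Big)^q .$$
The integrand of $\mathsf E_0(y^*)^p$ is a multiple of the exponential of a quadratic form. That form is negative definite at $p=2$, hence also for $p$ near $2$. ∎

The Sharpe ratio allows a different target in each market. The next lemma shows that this freedom does not help.

**Lemma C.2.** *Let $\beta\in(0,1]$ and $\kappa>0$, and choose $r>0$ with $\kappa e^{\beta r^2}>2$. Let $g$ satisfy $\mathsf E_0g^2<\infty$ and $\mathsf E_0[g\mid A]=0$, and put $m(h)=\mathsf E_hg$. Suppose that $m(\pm r\mathbf e)>0$ for a unit vector $\mathbf e$, and that*
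$$\operatorname{Var}_hg\le\frac{m(h)^2}{\kappa e^{\beta|h|^2}-1}\qquad(|h|\ge r).\tag{C.2}$$
*Then $2\beta<1+\alpha$. If $\beta=1$, then also $\kappa\le(1-1/\alpha)^q$.*

*Proof.* We have $\nabla m=\operatorname{Cov}_h(g,A+B)$. By (C.2), $|\nabla m|\le ce^{-\beta|h|^2/2}|m|$ on the half-space $h\cdot\mathbf e\ge r$. Gronwall's inequality shows that $m>0$ there. It also shows that $m(h+t\mathbf e)$ tends to a limit $m_+\in(0,\infty)$ as $t\to\infty$. The limit does not depend on $h$, because $\nabla\log m\to0$.

Integrating along the ray,
$$|\log m(h)-\log m_+|\le c\int_0^\infty e^{-\beta|h+t\mathbf e|^2/2}dt\le\frac{c\,e^{-\beta|h|^2/2}}{\beta\,h\cdot\mathbf e}.$$
The function $y_+=1-g/m_+$ is feasible. Adding its squared mean to its variance gives
$$\mathsf E_hy_+^2\le(\kappa^{-1}+o(1))\,e^{-\beta|h|^2}\qquad\text{as }h\cdot\mathbf e\to\infty.\tag{C.3}$$
The same holds in the direction $-\mathbf e$, with a constant $m_->0$.

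Suppose $2\beta\ge1+\alpha$. By (C.3), $\mathsf E_0[y_+^2e^{t\mathbf e\cdot(A+B)}]$ stays bounded as $t\to\infty$. So $g=m_+$ on $\{\mathbf e\cdot(A+B)>0\}$, and likewise $g=m_-$ on the opposite half-space. This contradicts $\mathsf E_0g=0$.

Now let $\beta=1$, so that $\alpha>1$. By (C.1) and (C.3), $\limsup_{t\to\infty}\mathcal R(\tau_{t\mathbf e}y_+,h)\le1/\kappa$ for every $h$. Take a weak $L^2$ limit $y$ of $\tau_{t\mathbf e}y_+$ under $\mathsf E_0$, along a subsequence. It is feasible. Each $\mathcal R(\cdot,h)$ is convex and lower semicontinuous, hence weakly lower semicontinuous. Thus $\sup_h\mathcal R(y,h)\le1/\kappa$, and Lemma C.1 applies. ∎

## Appendix D. Proofs of Theorem 3.2 and Proposition 3.3

### D.1 Preliminary estimates

We may assume $C=I$. This changes only the shape of the parameter balls and of the safety region in Algorithm 1. We use two standard results.

- Martingales with uniformly vanishing jumps, whose quadratic covariation converges in probability to $uI$, converge weakly to Brownian motion (Ethier and Kurtz 1986, Theorem 7.1.4).
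- Suppose adapted integrands and integrators converge jointly in the Skorokhod topology. If the integrators are martingales with bounded expected quadratic variation, or have bounded total variation, then the stochastic integrals converge jointly with them (Kurtz and Protter 1991, Theorem 2.2).

Put $A_T=T^{-1/2}\sum_{t\le N}F_t$ and $B_T=T^{-1/2}\sum_{t>N}F_t$. Under $\mathbb M$ they converge jointly to $(A,B)$ with $h=0$. By Azuma's inequality, all their exponential moments are bounded.

Write the density (3.1) at $\theta=h/\sqrt T$ as $L_h=L'_hL''_h$, split at time $N$. The logarithm of one factor is
$$\theta\cdot F_t+\tfrac12(\theta\cdot F_t)^2-\mathbb E_{\mathbb M}[(\theta\cdot F_t)^2\mid\mathcal F_{t-1}]+O(|\theta|^3).$$
The realized and predictable quadratic sums differ by a martingale with variance $O(1/T)$. So for $h_T\to h$,
$$\log L'_{h_T}=h_T\cdot A_T-\tfrac\alpha2|h|^2+o_{\mathbb M}(1),\qquad\log L''_{h_T}=h_T\cdot B_T-\tfrac12|h|^2+o_{\mathbb M}(1).\tag{D.1}$$
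The remainders are bounded by a deterministic constant. Hence all positive and negative moments of $L'$ and $L''$ are bounded.

Finally, every $\mathbb M$-integrable gain satisfies
$$\mathbb E_{\mathbb M}[G\mid\mathcal F_N]=0.\tag{D.2}$$
Indeed, suppose the running gain $G_t$ is integrable. Localizing on $\{|G_{t-1}|+|\vartheta_t|\le j\}$ gives $G_{t-1}=\mathbb E_{\mathbb M}[G_t\mid\mathcal F_{t-1}]$, and we induct backward. For fixed $T$, the laws $\mathbb M$ and $\mathbb P_\theta$ have the same square-integrable variables.

### D.2 Proof of Theorem 3.2

**The oracle.** Let $h_T\to h$. For square-integrable $Y$, (D.2) and Cauchy–Schwarz give
$$1=(\mathbb E_{\mathbb M}[L'Y])^2\le\mathbb E_{\mathbb M}[LY^2]\;\mathbb E_{\mathbb M}[L'/L''].$$
The last factor tends to $e^{|h|^2}$ by (D.1). Conversely, the shortfall (2.2) has bounded moments and converges, jointly with $L$, to $e^{-h\cdot B-|h|^2/2}$. Its loss therefore tends to $e^{-|h|^2}$. This proves (1).

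**Upper bounds.** Let $\beta\in(0,1]$ and suppose $\overline{\mathcal M}[\mathcal E_\beta]>\kappa>0$. Note that $\mathcal E_1=\mathcal E^{\rm S}$. There are horizons $T_j\to\infty$ and gains $G_j$ with $\mathcal E_\beta\ge\kappa$ for all $|h|\le j$.

Choose $r$ as in Lemma C.2. For $|h|\ge r$, part (1) gives
$$\liminf_j\mathrm{SR}^2\ge\kappa e^{\beta|h|^2}-1>1.\tag{D.3}$$
Rescale so that $\mathbb E_{\mathbb M}G_j^2=1$. The means $m_j(h)=\mathbb E_{\mathbb M}[G_jL_h]$ are then bounded.

For $h=r\mathbf e$, (D.1) gives $L_hL_{-h}\ge c>0$. Hence, for large $j$,
$$\sqrt c\le\big(\mathbb E_{\mathbb M}[G_j^2L_h]\,\mathbb E_{\mathbb M}[G_j^2L_{-h}]\big)^{1/2}\le2\,m_j(h)\,m_j(-h),$$
where the last step uses (D.3). Both means are positive and bounded, so both are bounded away from zero.

Along a subsequence, $(G_j,A_{T_j},B_{T_j})$ converges in law under $\mathbb M$ to some $(G,A,B)$. Set $g=\mathbb E[G\mid A,B]$. Uniform integrability gives $m_j(h)\to\mathsf E_hg$. With (D.2), it also gives $\mathsf E_0[g\mid A]=0$. Fatou's lemma, Jensen's inequality and (D.3) give (C.2). Lemma C.2 now yields all the upper bounds in (2) and (3).

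**The countdown policy.** Let $\alpha>1$, and fix $\lambda$ so large that the first test of Algorithm 1 is passed with probability tending to one. Under $\mathbb M$, $S_{\lfloor uT\rfloor}/\sqrt T$ converges weakly to $Z_u=A+B_u$. Here $(B_u)_{u\le1}$ is a Brownian motion independent of $A$, with $B_1=B$.

Jointly, $\sqrt T\hat\theta_{\lfloor uT\rfloor}$ converges to $\eta_u=Z_u/(\alpha-u)$. Expand $\log(1-\hat\theta_t\cdot F_{N+t+1})$ to second order and apply the Kurtz–Protter theorem. The unstopped shortfall converges to
$$y_u=\exp\Big(-\int_0^u\eta_v\cdot dB_v-\frac12\int_0^u|\eta_v|^2dv\Big)=\frac{\gamma_{\alpha-u}(Z_u)}{\gamma_\alpha(A)}.$$
The second equality is Itô's formula. This process is a martingale with $y_1=y^*$.

Let $\tau$ be the exit time of $Z$ from the safety ellipsoid, capped at $1$. It is almost surely a continuous functional of the path. So the shortfall of Algorithm 1 converges to $y_\tau$, jointly with $(A_T,B_T)$.

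Before stopping, $|\hat\theta_t|\le c/\sqrt T$. Thus $0<Y\le\exp(-\sum_t\hat\theta_t\cdot F_{N+t+1})$ for large $T$, where the sum runs over the dates before stopping. Azuma's inequality bounds all moments of $Y$. Therefore, for $h_T\to h$,
$$\mathbb E_{\mathbb M}[L_{h_T}Y^2]\to\mathsf E_0[\ell_hy_\tau^2].$$
By Lemma C.1 and Doob's inequality, $y_\tau\to y^*$ in $L^p$ for some $p>2$ as $\lambda\to\infty$. By Hölder's inequality, the right side tends to $(1-1/\alpha)^{-q}e^{-|h|^2}$, locally uniformly in $h$. This completes (2).

For the lower bound in (3), apply this result with $T'=\lfloor\beta T\rfloor$ and $N'=n-T'$. Then $N'/T'\to(1+\alpha-\beta)/\beta>1$, and $|h|^2$ is replaced by $\beta|h|^2$. ∎

### D.3 Proof of Proposition 3.3

Take plug-in policies with $\mathcal E^{\rm H}\ge\kappa>0$ on growing balls, and set $\hat h=\sqrt T\hat\theta$. The bound at $h=0$ gives $\mathbb E_{\mathbb M}Y^2\le1/\kappa$, so $Y$ is uniformly integrable. Since $\log(1-x)\le-x-x^2/4$ for $|x|\le1/2$,
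$$\log Y\le-\hat h\cdot B_T-\tfrac14(1+o_{\mathbb M}(1))|\hat h|^2 .$$
If $\hat h$ were not tight, then along a subsequence $Y$ would tend to zero on events in $\mathcal F_N$ whose probabilities are bounded below. This contradicts $\mathbb E_{\mathbb M}[Y\mid\mathcal F_N]=1$.

Pass to a limit $(\hat h,A,B)$. For bounded continuous $f$ and every $k$, the identity $\mathbb E_{\mathbb M}[f(\hat h,A_T)L_k'']=\mathbb E_{\mathbb M}f(\hat h,A_T)$ survives in the limit. So $B$ is independent of $(\hat h,A)$. Since $Y$ converges to $e^{-\hat h\cdot B-|\hat h|^2/2}$, Fatou's lemma and Theorem 3.2(1) give
$$\kappa^{-1}\ge\mathbb E\big[e^{h\cdot A-\alpha|h|^2/2}\,e^{|\hat h-h|^2}\big]\qquad\text{for all }h.$$

Average over $h\sim\mathcal N(0,\varepsilon^{-1}I)$. The posterior is Gaussian with covariance $(\alpha+\varepsilon)^{-1}I$. The posterior mean of $e^{|\hat h-h|^2}$ is smallest when $\hat h$ is its centre. Hence $\kappa\le(1-2/(\alpha+\varepsilon))_+^{q/2}$, and we let $\varepsilon\downarrow0$. ∎

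## Appendix E. Proof of Theorem 4.1

We use standard Perron–Frobenius theory (Hennion and Hervé 2001). Write $zx$ for the updated window. For continuous $\phi(z,x)$, the operator
$$g\mapsto\int e^{\phi(z,x)}g(zx)\mu(dx)$$
has a simple isolated leading eigenvalue $e^{\psi(\phi)}$ and a positive eigenfunction $g_\phi$. Both are analytic in $\phi$. The function $\psi$ is convex and $1$-Lipschitz in the uniform norm.

The kernel $p_\phi=e^{\phi-\psi(\phi)}g_\phi(zx)/g_\phi(z)$ is a Markov market. Its stationary law $\nu_\phi$ on $(z,x)$ has a positive density, which depends continuously on $\phi$ in the uniform norm. Moreover,
$$\psi'(\phi)f=\int f\,d\nu_\phi,\qquad\psi''(\phi)[f,f]=\sigma_\phi(f)^2,$$
where $\sigma_\phi(f)^2$ is the asymptotic variance of the sums of $f$.

Let $S\phi$ denote the sum of $\phi$ along a string of observations started from $z_0$. Uniformly near $\phi_0=\log p_0$, the density of $n$ observations under $p_\phi$ is
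$$\exp\big(S\phi-n\psi(\phi)+O(1)\big).\tag{E.1}$$
Write $\sigma=\sigma_{\phi_0}$, and let $\|\cdot\|_2$ be the norm of $L^2(\nu_{\phi_0})$.

**Step 1: second derivatives.** We first show that $\sigma_\phi(f)=(1+o(1))\sigma(f)$, uniformly in $f$, as $\phi\to\phi_0$. The chains satisfy a common Doeblin condition, so $\sigma_\phi(f)\le c\|f\|_2$.

Adding to $f$ a constant or a term $g(zx)-g(z)$ changes neither variance. By the Poisson equation, we may therefore assume $\int fp_0\,d\mu=0$ for all $z$. Then $\sigma(f)=\|f\|_2$. The function $\bar f(z)=\int f(p_\phi-p_0)\,d\mu$ has $\|\bar f\|_2=o(\|f\|_2)$. Also $f-\bar f$ is a martingale difference under $p_\phi$, so $\sigma_\phi(f-\bar f)$ is its $L^2(\nu_\phi)$ norm. The claim follows from the triangle inequality.

For small continuous $a:\mathcal X^k\to\mathbb R^d$, put
$$\Gamma(\phi,a)=\psi\big(\phi+2\log(1-a\cdot R)\big).$$
Take a direction $(f,a')$, and set $w=a'\cdot R$, $\tilde w=w/(1-a\cdot R)$ and $\tilde\phi=\phi+2\log(1-a\cdot R)$. Since $p_0$ is efficient, $\sigma(w)=\|w\|_2$. Therefore, as $(\phi,a)\to(\phi_0,0)$,
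$$\Gamma''=\sigma_{\tilde\phi}(f-2\tilde w)^2-2\int\tilde w^2d\nu_{\tilde\phi}=2\sigma(f-w)^2-\sigma(f)^2+o\big(\sigma(f)^2+\sigma(w)^2\big).$$

Fix a small $\eta>0$, and use $\sigma(w)^2\le2\sigma(f)^2+2\sigma(f-w)^2$. There is $\delta>0$ such that, whenever $\|\phi-\phi_0\|_\infty<\delta$ and $\|a\|_\infty<\delta$,
$$|\psi''-\sigma(f)^2|\le\eta\sigma(f)^2,\qquad\Gamma''\ge-(1+\eta)\sigma(f)^2,\qquad\Gamma''\le-(1-\eta)\sigma(f)^2\ \text{ if }w=f.\tag{E.2}$$

**Step 2: optimal feedbacks.** For $\chi(y)=(1-y)^2$ or $\chi(y)=e^{-y}$, consider the equations
$$\int\chi(a\cdot R)e^{\phi}g(zx)\,d\mu=e^{\Lambda}g(z),\qquad\int\chi'(a\cdot R)R\,e^\phi g(zx)\,d\mu=0,$$
with $\int g\,d\nu_{\phi_0}=1$. At $\phi_0$ they are solved by $(g,\Lambda,a)=(1,0,0)$.

The linearization there is triangular and invertible:

- The first equation has zero derivative in $a$, by efficiency.
- Its derivative in $(g,\Lambda)$ is invertible, by the spectral gap.
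- The derivative of the second equation in $a$ is multiplication by $\chi''(0)\int RR^\top p_0\,d\mu$, which is invertible.

The implicit function theorem gives solutions that depend continuously on $\phi$ near $\phi_0$.

In the quadratic case, call the solution $\Lambda(\phi)$, $a_\phi$. By convexity, $a_\phi(z)$ minimizes the first integral over all of $\mathbb R^d$. Backward induction shows that over $T$ trading dates, from any window,
$$\inf_\vartheta\int Y^2e^{S\phi}\,d\mu^{\otimes T}=e^{T\Lambda(\phi)+O(1)}.$$
The feedback policy $Y=\prod(1-a_\phi\cdot R)$ attains this order. Any other small feedback $a$ gives the exponent $\Gamma(\phi,a)$. Hence, for $\phi$ close enough to $\phi_0$,
$$D=\psi-\Lambda,\qquad\Lambda(\phi)=\min_{\|a\|_\infty<\delta}\Gamma(\phi,a).\tag{E.3}$$

In the exponential case, call the feedback $a^e_\phi$. The equations say that the market of $\phi-a^e_\phi\cdot R$ is efficient. Define the convex open set
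$$\mathcal C=\{\phi+a\cdot R:\ \|\phi-\phi_0\|_\infty<\delta_2,\ \|a\|_\infty<\delta_1\}.$$
Choose $\delta_1<\delta/2$ and $\delta_2$ so small that (E.1)–(E.3) hold on $\mathcal C$, and that $\|a^e_\phi\|_\infty<\delta_1$ whenever $\|\phi-\phi_0\|_\infty<\delta_2$. Every $\phi\in\mathcal C$ can then be written
$$\phi=\phi^e+f,\qquad f=\bar a\cdot R,\qquad\|\bar a\|_\infty<\delta,$$
with $\phi^e\in\mathcal C$ efficient. Set $\mathcal U=\{p_\phi:\phi\in\mathcal C\}$.

**Step 3: proof of (1).** Under any martingale law $\mathbb M$, the sum $Sf$ has mean zero. By (E.1),
$$\mathrm{KL}(\mathbb M\,|\,\mathbb P^n_{\phi})=\mathrm{KL}(\mathbb M\,|\,\mathbb P^n_{\phi^e})+n\big(\psi(\phi)-\psi(\phi^e)\big)+O(1).$$
Thus $H=\psi(\phi)-\psi(\phi^e)$.

At $(\phi^e,0)$, the first derivatives of $\psi$ and $\Gamma$ vanish in every direction $(a''\cdot R,a')$. Taylor's formula, (E.2) and (E.3) give
$$|2H-\sigma(f)^2|\le\eta\sigma(f)^2,\qquad|D-\sigma(f)^2|\le\eta\sigma(f)^2.\tag{E.4}$$
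For the lower bound on $D$, we took $a=\bar a$ in (E.3). If $\sigma(f)=0$, then $f=0$ and the market is efficient. Conversely, an efficient market has $H=0$. For small $\eta$, this proves (1).

We also need that $\Xi:=(1+\alpha)\psi-r$ is convex on $\mathcal C$.

- If $\alpha<1$, then $\Xi=(1+\alpha)\inf_a\psi(\phi-a\cdot R)$, with the infimum over continuous $a$. This is a partial infimum of a convex function.
- If $\alpha>1$, then $\Xi=\min_{\|a\|_\infty<\delta}(\alpha\psi+\Gamma)$. By (E.2), $\alpha\psi+\Gamma$ is jointly convex once $\alpha(1-\eta)\ge1+\eta$.

In both cases $\Xi$ is bounded and continuous, and $\Xi\ge\alpha\psi+\Lambda$.

**Step 4: proof of (3).** The bound by $D$ is immediate, so assume $\sigma(f)>0$. Index the segment $\phi^e+uf$ by $u\in[0,1]$. By (E.4), its points with $u>0$ are inefficient. Consistency gives $\mathbb E_uG^2\le c_u(\mathbb E_uG)^2$ for large $T$. Normalize $\mathbb E_1G=1$.

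Let $u=j/K$ with $1\le j<K$. Cauchy–Schwarz and (E.1) give
$$(\mathbb E_uG)^2\le c\,\mathbb E_{u+1/K}[G^2]\;e^{n[\psi(u+1/K)-2\psi(u)+\psi(u-1/K)]}.$$
The bracket is $O(K^{-2})$. Iterating up to $u=1$ gives $\mathbb E_uG^2\le c_Ke^{cn/K}$. Refining the grid shows that $\mathbb E_uY^2\le e^{o(T)}$ for every rational $u\in(0,1)$.

Take a small rational $t>0$, and set $u=t^2$ and $v=(1-t)u+t$. By Hölder's inequality,
$$(\mathbb E_uY^2)^{1-t}(\mathbb E_1Y^2)^t\ge c\,\mathbb E_vY^2\;e^{-n[(1-t)\psi(u)+t\psi(1)-\psi(v)]}.$$
This bracket is $tH+O(t^2)$. Also $\mathbb E_vY^2\ge ce^{-TD(v)}$, and $D(v)=O(t^2)$ by (E.4). Since $\mathbb E_1Y^2=\mathrm{SR}^{-2}$,
$$\limsup_TT^{-1}\log\mathrm{SR}^2\le(1+\alpha)H+O(t).$$
Let $t\downarrow0$.

**Step 5: proof of (2).** As in Section 2.3, each stretch of trading uses a fresh stretch of history. Let $(\phi_i)$ be dense in $\mathcal C$, and put $L=\lceil T^{1/3}\rceil$ and $J=\lfloor T/L\rfloor$. Take consecutive historical blocks $x_1,\dots,x_J$ of length $\lfloor\alpha L\rfloor$, and consecutive trading blocks $x'_1,\dots,x'_J$ of length $L$. For $i\le T$, set
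$$w_j^i=S\phi_i(x_j)+S\phi_i(x_j')-L\,\Xi(\phi_i),\qquad\text{so that }|w^i_j|\le cL.$$

The exponential weights algorithm (Cesa-Bianchi and Lugosi 2006, Theorem 2.2) gives probability vectors $\pi_j$, depending only on $w_1,\dots,w_{j-1}$. On every path they satisfy
$$\max_{i\le T}\sum_jw_j^i\le\sum_j\pi_j\cdot w_j+cL\sqrt{2J\log T}.\tag{E.5}$$
In block $j$, use the feedback $a_{\bar\phi_j}$ for $\bar\phi_j=\sum_i\pi^i_j\phi_i$, with its window restarted at $z_0$. Do not trade outside the blocks.

Let $y_j$ be the factor by which block $j$ multiplies the shortfall. Step 2 and the convexity of $\Xi$ give
$$\iint y_j^2e^{\pi_j\cdot w_j}\le c\exp\big(\lfloor\alpha L\rfloor\psi(\bar\phi_j)+L\Lambda(\bar\phi_j)-L\,\Xi(\bar\phi_j)\big)\le c',$$
where the integral is over $(x_j,x_j')$ with respect to powers of $\mu$. Integrating in the order $j=J,\dots,1$ and using (E.5),
$$\int Y^2\exp\Big(\sum_jw_j^i\Big)\le e^{o(T)}.$$

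Block boundaries and unused observations contribute $O(J+L)=o(T)$ to $S\phi_i$. By (E.1), $\mathbb E_{\phi_i}Y^2\le e^{-Tr(\phi_i)+o(T)}$ for every $i$.

The density under $\phi$ is at most $ce^{2n\|\phi-\phi_i\|_\infty}$ times the density under $\phi_i$, and $r$ is continuous. So the bound extends to all of $\mathcal C$. Since $1+\mathrm{SR}^2\ge1/\mathbb EY^2$, the policy attains at least $r$ and is consistent. Part (3) gives the matching upper bound. ∎
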